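# The Price of Model Selection in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Tucker, Nachum and Dai showed that no algorithm for batch linear contextual bandits can compete with the best of several model classes in approximation error, complexity and coverage at once. We determine how far this target must be relaxed. Let $n$ be the sample size, $C$ the concentrability coefficient of the comparator policy, and $d$ the dimension of a class. Ignoring logarithmic factors, an oracle inequality with an additive remainder $R(C,d)$ is attainable if and only if

$$R(C,1)+R(1,d)\ \gtrsim\ \min\Big\{1,\ \sqrt{C/n}+Cd/n\Big\}\qquad\text{for all } C,d.$$

The earlier impossibility theorem is the case $R=0$. The usual single-class rate $\sqrt{Cd/n}$ is also unattainable: adapting to it costs a factor $\widetilde\Theta(n^{1/4})$. This cost disappears when the behavior policy is known. The matching algorithm needs no nestedness, no well-specified class, and no coverage beyond that of the comparator.

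## 1 Introduction

Pessimistic algorithms learn from logged data and compete with every policy that the data cover well. Their guarantees refer to one model class, chosen in advance. A learner usually has several candidate classes and would like the guarantee of the best one.

Lee, Tucker, Nachum and Dai [LTND22] formalized this problem for linear contextual bandits. Their main theorem shows that the regret of any algorithm can exceed the best single-class bound by a factor of order $\sqrt n$. Each of their positive results gives up one of the three error sources. Later work cited the theorem as its reason for assuming that all policies are covered [LTNDB22].

The theorem excludes only a very demanding target, however. In its hard instances, one arm receives a fraction $1/C$ of the samples, and the regret is of order $\sqrt{C/n}$. This is just the standard error for that arm. The theorem is therefore consistent with model selection costing only an additive $\sqrt{C/n}$, which is negligible next to the familiar rate $\sqrt{Cd/n}$. We show that the true cost can be polynomially larger, and we characterize it.

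### 1.1 Contributions

**A Characterization.** For any monotone remainder $R$, we bound the best leading factor in the oracle inequality from both sides by an explicit quantity $\Gamma(R)$ (Theorem 1). This decides, up to logarithms, which remainders are attainable.

**Stronger Hardness.** Our lower bounds use two actions and two nested classes, one of which is exactly correct. Regret against the optimal policy can stay constant even though that policy's actions are logged $\Omega(\sqrt n)$ times and $\sqrt{Cd/n}$ is nearly as small as $n^{-1/4}$ (Theorem 3). The same holds for finite function classes. This proves the negative part of a conjecture at the end of [LTND22] about general classes and comparator-specific concentrability.

**A Matching Algorithm.** We give a selection rule whose guarantee keeps all three error sources (Theorems 4 and 5). Varying its penalty function attains every attainable remainder.

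### 1.2 Related Work

**Pessimism and Model Selection.** Single-class guarantees appear in [JYW21, XCJMA21]. For a finite realizable class $\mathcal G$, the latter gives the rate $\sqrt{C\log|\mathcal G|/n}$ without knowledge of the behavior policy. Theorem 3 of [LTND22] retains comparator-specific coverage but pays the *sum* of all approximation errors. Their Theorems 4 and 5, and the ModBE algorithm [LTNDB22], depend on coverage of all policies. With known propensities, pessimistic importance weighting can select among policies [JRYW22, SAAC24]. Di et al. [DZJG26] study the minimax risk of unions of classes in context-free bandits with a known behavior policy. Limits on adaptation are also known in transfer learning [HKM23] and in online bandits [MZ21, ZN22], where Pareto frontiers of guarantees have been derived.

**Policy Evaluation.** Our lower bounds use moment matching, as in support size estimation [WY19]. This method has been applied to policy evaluation with unknown propensities [MZJW21] and to treatment effects with discrete covariates [ZBHK24]. The expression $\sqrt{C/n}+Cd/n$ appears in [ZBHK24] as an error bound for the tabular plug-in estimator. Those papers estimate a fixed functional and do not consider selection among classes. Our algorithm borrows balancing weights [Kal18], their doubly robust augmentation [DLL11, HW21], the restriction to supported actions [LSAB20], and the leave-one-out argument of [HLW94].

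## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The map $\operatorname{clip}$ projects onto $[-1,1]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde\Theta$ also hides powers of $\log(nM)$. Throughout, $n,M\ge2$ and $L=\log(6M^2n^2)$.

### 2.1 Contextual Bandits

States are drawn from $P_X$, and the action set $\mathcal A$ is finite. Action $a$ in state $x$ yields reward $y=f(x,a)+\eta$, where $f(x,a)\in[-1,1]$ and $\mathbb E[e^{t\eta}\mid x,a]\le e^{t^2/2}$ for all $t$. Policies are deterministic, and

$$\operatorname{Reg}(\pi,\hat\pi)=\mathbb E_X\big[f(X,\pi(X))-f(X,\hat\pi(X))\big].$$

An optimal policy is denoted $\pi_*$.

### 2.2 Batch Learning

The learner receives $3n$ independent samples $(x,a,y)$ with $a\sim\mu(\cdot\mid x)$. It may randomize, and it knows neither $P_X$ nor the behavior policy $\mu$. We divide the samples into parts $D_1,D_2,D_3$ of size $n$. The single-class benchmarks are computed on $D_1$. Our lower bounds allow the learner to use all $3n$ samples in any way.

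**Definition 1.** The concentrability coefficient $C^\pi$ is the least integer $C$ such that $\mu(\pi(X)\mid X)\ge1/C$ almost surely. It is infinite if there is no such integer.

## 3 Oracle Inequalities with a Remainder

### 3.1 The Single-Class Benchmark

For $k\in[M]$, the class $\mathcal F_k$ consists of the functions $\langle\phi_k,\theta\rangle$, for a known feature map $\phi_k$ into $\mathbb R^{d_k}$. The classes are *nested* if each feature map extends the previous one. Put $\Lambda_k=\mathbb I+\sum_{D_1}\phi_k(x,a)\phi_k(x,a)^\top$ and

$$S_k(\pi)=\sqrt{d_k}\;\mathbb E_X\|\phi_k(X,\pi(X))\|_{\Lambda_k^{-1}}.$$

This is the product of the complexity and coverage terms of [LTND22], whose covariance matrix is $\Lambda_k/n$.

Let $\Theta_k$ be the set of those minimizers of $\sum_{D_1}(\langle\phi_k(x,a),\theta\rangle-f(x,a))^2$ that have norm at most $\sqrt{d_k}$. The uniform and average approximation errors are

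$$\epsilon_k=\inf_{\theta\in\Theta_k}\|f-\langle\phi_k,\theta\rangle\|_\infty,\qquad \bar\epsilon_k=\inf_{\theta\in\Theta_k}\mathbb E_X\max_a|f(X,a)-\langle\phi_k(X,a),\theta\rangle|,$$

with $\inf\emptyset=\infty$. Both vanish if $f=\langle\phi_k,\theta\rangle$ for some $\|\theta\|\le\sqrt{d_k}$.

The pessimistic linear learner acts greedily with respect to the score

$$\ell_k=\operatorname{clip}\Big(\langle\phi_k,\hat\theta_k\rangle-4\sqrt{d_kL}\,\|\phi_k\|_{\Lambda_k^{-1}}\Big),\qquad \hat\theta_k=\Lambda_k^{-1}\sum_{D_1}\phi_k(x,a)\,y. \tag{1}$$

For any score $\ell_k$, the regret of the greedy policy against $\pi$ is at most

$$W_k(\pi)=\mathbb E_X(f-\ell_k)_+(X,\pi(X))+\mathbb E_X\max_a(\ell_k-f)_+(X,a).$$

The next lemma is a version of Theorem 1 of [LTND22].

**Lemma 1.** With probability at least $1-1/n$, the scores (1) satisfy $W_k(\pi)\le2\bar\epsilon_k+8\sqrt L\,S_k(\pi)$ for all $k$ and $\pi$.

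### 3.2 Attainable Objectives

Let $C_0=64\lceil\log_2(4n)\rceil^2$. A *remainder* is a function $R(C,d)\ge0$ of integers $C\ge C_0$ and $d\ge2$ that is nondecreasing in each argument. It may depend on $n$. Smaller arguments are rounded up to $C_0$ and $2$, and $R(\infty,d)=\sup_CR(C,d)$.

**Definition 2.** The *price* $\kappa(R)$ is the infimum of the numbers $\kappa$ for which some algorithm guarantees

$$\mathbb E\operatorname{Reg}(\pi,\hat\pi)\ \le\ \kappa\;\mathbb E\min_k\big\{\epsilon_k+S_k(\pi)+R(C^\pi,d_k)\big\} \tag{2}$$

for every instance, every collection of at most $M$ linear classes, and every comparator $\pi$.

Define

$$\Delta(C,d)=\min\Big\{1,\sqrt{\frac Cn}+\frac{Cd}n\Big\},\qquad \Gamma(R)=\sup_{C\ge C_0,\ d\ge2}\ \frac{\Delta(C,d)}{R(C,2)+R(C_0,d)}.$$

**Theorem 1.** Every remainder satisfies

$$\min\Big\{\sqrt n,\ \frac{\Gamma(R)}{\log n}\Big\}\ \lesssim\ \kappa(R)\ \lesssim\ (1+\Gamma(R))\log(nM).$$

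The lower bound holds with two actions, two nested classes, and known $P_X$.

**Interpretation.** The price is polylogarithmic exactly when $\Gamma(R)$ is. More generally, the two bounds agree up to logarithms whenever $1\le\Gamma(R)\le\sqrt n$. The condition $\Gamma(R)\le\sqrt n$ holds for every $R\ge n^{-1/2}$. For $R=0$ we recover the $\sqrt n$ lower bound of [LTND22].

The denominator of $\Gamma$ involves only two easy situations: a tiny class with a moderately covered comparator, and a large class with a very well covered comparator. Between them, they must pay the error $\Delta(C,d)$ that arises when both difficulties are present.

**Corollary 1.** Fix $\beta_1,\beta_2>0$ and let $\beta=\beta_1\beta_2/(\beta_1+\beta_2)$. The remainder $C^{\beta_1}d^{\beta_2}/\sqrt n$ has price $\widetilde\Theta(n^{1/2-\beta})$ if $\beta<1/2$, and price $O(\log(nM))$ otherwise. In particular, the price of $\sqrt{Cd/n}$ is $\widetilde\Theta(n^{1/4})$.

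The following remainders have $\Gamma\le2$ and are therefore attainable:

1. $R=(C+d)/\sqrt n$.
2. $R=\sqrt{C/n}+(C^2+d^2)/n$, whose $n^{-1/2}$ term is free of the dimension.
3. For any level $T\ge C_0$ fixed in advance, $R=\Delta(T,d)$ when $C\le T$ and $R=1$ otherwise.

## 4 Negative Results for Model Selection

The lower bound in Theorem 1 comes from the following statement.

**Theorem 2.** Let $C\ge C_0$ and $d\ge2$. There exist $r\gtrsim\Delta(C,d)/\log n$, nested classes with $d_1=1$ and $d_2\le d$, policies $\pi_1,\pi_0$, and finite families of instances $\mathcal E_1,\mathcal E_2$ such that:

1. On $\mathcal E_1$, we have $\epsilon_1=0$, $C^{\pi_1}\le C$ and $\mathbb ES_1(\pi_1)\le2r/\sqrt n$.
2. On $\mathcal E_2$, we have $\epsilon_2=0$, $C^{\pi_0}\le2$ and $S_2(\pi_0)=0$.
3. Every algorithm satisfies $\max_{\mathcal E_1}\mathbb E\operatorname{Reg}(\pi_1,\hat\pi)+\max_{\mathcal E_2}\mathbb E\operatorname{Reg}(\pi_0,\hat\pi)\ge r/4$.

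In the main construction, the learner chooses between a default action and a risky action on a large set of states. The risky action is good wherever it has been logged. In the first family it is good on the whole set, and its propensity is always at least $1/C$. In the second it is bad on most of the set, where its propensity is zero. Only the pattern of logged actions can separate the families, and matching the moments of the propensities hides that pattern. The proof is in Appendix A.

The comparator $\pi_0$ need not be optimal. A product version of the construction shows that restricting to optimal comparators does not improve the exponent $1/4$.

**Theorem 3.** Fix an integer $q\ge2$. For all large $n$ there are two nested classes with the following property. Every algorithm has $\mathbb E\operatorname{Reg}(\pi_*,\hat\pi)\ge1/(10q)$ on some instance where, for some $k$,

$$\epsilon_k=0\qquad\text{and}\qquad \mathbb ES_k(\pi_*)+\sqrt{C^{\pi_*}d_k/n}=O_q\big(n^{-1/4+1/(2q)}\big).$$

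**Remark 1.** The reward functions in this proof lie in known finite classes $\mathcal G_1\subseteq\mathcal G_2$ with $\log(2|\mathcal G_k|)\le d_k$. Hence the rate $\sqrt{C^{\pi_*}\log(2|\mathcal G_k|)/n}$ of the smallest realizable class is also unattainable for general function classes.

The approximation error in [LTND22] is an average along $\pi$ and $\hat\pi$, and is at most $2\bar\epsilon_k$. Theorems 2 and 3 apply to it unchanged, since their oracle class is exact. We use the uniform error in (2) because the average error fails for every polynomially small remainder.

**Proposition 1.** Suppose an algorithm satisfies (2) with $\bar\epsilon_k$ in place of $\epsilon_k$. Then $\kappa\cdot\big(R(C,2)+1/C+1/\sqrt n\big)\gtrsim1$ for every $C\ge C_0$.

## 5 Matching Positive Results

### 5.1 Unknown behavior policy

Evaluating the $M$ greedy policies would require those policies to be covered, whereas we may rely only on coverage of the comparator. We therefore maximize each score over policies that the validation data can evaluate. Because $\mu$ is unknown, this is certified by weights that make the logged data resemble the policy.

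The method applies beyond linear models. Its inputs are:

- scores $\ell_1,\dots,\ell_M$ with values in $[-1,1]$, computed from $D_1$;
- fixed finite classes $\mathcal G_1,\dots,\mathcal G_M$ of $[-1,1]$-valued functions;
- a penalty $u:[n]\to[0,\infty)$.

Put $K_j=\log|\mathcal G_j|+L$. Write $D_2=(x_i,a_i,y_i)_{i\le n}$, and let $\tilde x_1,\dots,\tilde x_n$ be the states of $D_3$.

A *plan* $b\in(\mathcal A\cup\{\bot\})^n$ assigns each $\tilde x_i$ an action or the abstention symbol $\bot$. Let $\nu(b)$ be its fraction of abstentions. Extend all functions by $h(x,\bot)=0$. For weights $w\in\mathbb R^n$, set

$$Q_bh=\frac1n\sum_ih(\tilde x_i,b_i),\qquad P_wh=\frac1n\sum_iw_i\,h(x_i,a_i).$$

We also apply $P_w$ to expressions involving the rewards $y_i$ and the noise $\eta_i$.

**Definition 3.** The pair $(b,w)$ is *$T$-balanced* if $w\in[0,T]^n$, $P_w1\le3$, and

$$|(Q_b-P_w)(g-g')|\le P_w(g-g')^2+\frac{20T(K_j+K_{j'})}n \tag{3}$$

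for all $j,j'\in[M]$, $g\in\mathcal G_j$ and $g'\in\mathcal G_{j'}$.

Abstaining everywhere with $w=0$ is always balanced. Ties below are broken by fixed measurable rules.

> **Algorithm 1: Balanced Selection**
>
> 1. For each $k\in[M]$ and $T\in[n]$:
>    - (a) Without using the rewards in $D_2$, choose a $T$-balanced pair $(b,w)$ maximizing $Q_b\ell_k-\nu(b)$. Set $b^{k,T}=b$.
>    - (b) Choose $\hat\jmath$ and $\hat g\in\mathcal G_{\hat\jmath}$ minimizing $P_w(y-g)^2+9TK_j/n$ over $j\in[M]$ and $g\in\mathcal G_j$.
>    - (c) Set $\hat J_{k,T}=\operatorname{clip}\big(Q_b\hat g+P_w(y-\hat g)-\nu(b)\big)$.
> 2. Let $\hat b=b^{k,T}$ for the pair $(k,T)$ maximizing $\hat J_{k,T}-u(T)$.
> 3. Draw $\iota$ uniformly from $[n]$, once. Return the policy that, in state $x$, runs steps 1 and 2 with $\tilde x_\iota$ replaced by $x$ and plays $\hat b_\iota$. If $\hat b_\iota=\bot$, it plays a fixed action.

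Define $\alpha_j=\min_{g\in\mathcal G_j}\|g-f\|_\infty$ and

$$\operatorname{err}_j(T)=\min\Big\{2,\sqrt{\frac{6TL}n}+\frac{72TK_j}n\Big\},\qquad v_j=\max_{T\in[n]}\big(\operatorname{err}_j(T)-u(T)\big)_+.$$

**Theorem 4.** For every $\pi$, all $k,j\in[M]$ and all $T\in[n]$, Algorithm 1 satisfies

$$\mathbb E[\operatorname{Reg}(\pi,\hat\pi)\mid D_1]\le W_k(\pi)+20\alpha_j+2v_j+2u(T)+2P_X\Big(\mu(\pi(X)\mid X)<\frac1T\Big)+\frac2n.$$

The penalty $u$ divides the evaluation error between the coverage level and the class. Theorem 2 shows that such a division is unavoidable. Because of the tail term, the bound remains informative when $C^\pi=\infty$.

**Theorem 5.** Suppose $\Gamma=\Gamma(R)<\infty$. Run Algorithm 1 with the scores (1), the nets $\mathcal G_k$ of Appendix D, and $u(T)=144L\,\Gamma R(T,2)$. Then, for every $\pi$,

$$\mathbb E\operatorname{Reg}(\pi,\hat\pi)\le\mathbb E\min_k\Big\{22\epsilon_k+8\sqrt L\,S_k(\pi)+576L\,\Gamma R(C^\pi,d_k)\Big\}+\frac{24}n.$$

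### 5.2 Known behavior policy

The term $Cd/n$ is due entirely to the unknown propensities.

**Proposition 2.** If $\mu$ is known, there is an algorithm such that, for every $\pi$,

$$\mathbb E\operatorname{Reg}(\pi,\hat\pi)\lesssim\mathbb E\min_k\big\{\bar\epsilon_k+\sqrt L\,S_k(\pi)\big\}+\sqrt{C^\pi L/n}.$$

This remainder is optimal up to logarithms, because the second construction in Appendix A.3 uses a single behavior policy.

## 6 Discussion

All three error sources can be balanced, provided that the remainder meets the condition of Theorem 1. With unknown propensities there is no best remainder. A better guarantee for large classes forces a worse one for poorly covered comparators.

Several questions remain. Algorithm 1 is not computationally efficient, and our guarantees are in expectation and for independent samples. The logarithmic gaps and the threshold $C_0$ may be improvable. For optimal comparators we have determined the exponent of the price of $\sqrt{Cd/n}$, but not the price of every remainder. Finally, our upper bounds do not cover multi-step reinforcement learning.

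## A Proof of Theorem 2

### A.1 Moment Matching

**Lemma 2.** Let $m\ge1$ be an integer and $0<s\le1/4$. There are random variables $U\in\{s,1^2,\dots,m^2\}$ and $U'\in\{0,1^2,\dots,m^2\}$ whose first $m$ moments agree and which satisfy $\Pr(U'\ne0)\le4s$.

*Proof.* Lagrange interpolation at $0^2,1^2,\dots,m^2$ gives $s^t=\sum_{i=1}^m\omega_i\,i^{2t}$ for $1\le t\le m$, where

$$\omega_i=\prod_{0\le j\le m,\ j\ne i}\frac{s-j^2}{i^2-j^2}.$$

For $i\ge1$,

$$|\omega_i|\le\frac s{i^2}\prod_{1\le j\le m,\ j\ne i}\frac{j^2}{|i^2-j^2|}=\frac s{i^2}\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le\frac{2s}{i^2}.$$

Hence $\sum_{i\ge1}|\omega_i|\le4s\le1$. Let $z=1+\sum_{i\ge1}(-\omega_i)_+$. Give $U$ mass $1/z$ at $s$ and mass $(-\omega_i)_+/z$ at $i^2$. Give $U'$ mass $(\omega_i)_+/z$ at $i^2$, and put its remaining mass at $0$. The interpolation identity says that the moments agree. ∎

**Lemma 3.** Let $A,A'$ be random subsets of a finite set with $\Pr(V\subseteq A)=\Pr(V\subseteq A')$ whenever $|V|\le m$. Then

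$$\operatorname{TV}(A,A')\le3^{m+1}\Big[\mathbb E\tbinom{|A|}{m+1}+\mathbb E\tbinom{|A'|}{m+1}\Big].$$

*Proof.* Let $h$ be the indicator of an event. Möbius inversion gives $h(A)=\sum_{V\subseteq A}c_V$ with $|c_V|\le2^{|V|}$. Let $h_m$ keep only the terms with $|V|\le m$. Then $\mathbb Eh_m(A)=\mathbb Eh_m(A')$, and $h=h_m$ on sets of size at most $m$.

If $|A|=a>m$, then $\binom at\le\binom a{m+1}\binom{m+1}t$ for $t\le m$, because every $t$-subset lies in some $(m+1)$-subset. Therefore

$$|h(A)-h_m(A)|\le1+\tbinom a{m+1}\sum_{t\le m}\tbinom{m+1}t2^t\le3^{m+1}\tbinom a{m+1}.$$

Taking expectations under both laws proves the claim. ∎

### A.2 The Hard Instances

The parameters are integers $B,q,m\ge1$ and positive reals $p\le1/2$, $s\le1/4$ and $\gamma\le1/(2m^{2q})$.

**States and features.** There is one state $\circ$ of probability $1-p$. The remaining probability is uniform on the grid $[B]^q$. The actions are $0$ and $1$, and the noise is standard Gaussian. Action $0$ has mean reward zero and zero features.

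Let $\phi_1(\circ,1)=-1$, and let $\phi_1(x,1)=1$ on the grid. The map $\phi_2$ extends $\phi_1$. At a grid pair $(x,1)$ it appends the one-hot encodings of the $q$ coordinates of $x$, and elsewhere it appends zeros. Thus $d_1=1$ and $d_2=1+qB$.

**Priors.** Draw independent variables $U_{l,c}$ for $l\in[q]$ and $c\in[B]$. They have the law of $U$ under prior 1 and the law of $U'$ under prior 2. Set $\mu(1\mid\circ)=1/2$ and $f(\circ,1)=-1/(2q)$. On the grid, set

$$\mu(1\mid x)=\gamma\prod_{l=1}^qU_{l,x_l}\le\frac12,\qquad f(x,1)=\frac1{2q}-\frac1q\#\{l:U_{l,x_l}=0\}.$$

Under prior 1, $f=\phi_1/(2q)$, so $\epsilon_1=0$. Under prior 2, $f=\langle\phi_2,\theta\rangle$ with $\|\theta\|_\infty\le1$, so $\epsilon_2=0$.

**Comparators.** Let $\pi_0$ always play $0$. Then $C^{\pi_0}\le2$ and $S_2(\pi_0)=0$. Let $\pi_1$ play $1$ exactly on the grid. The number $N_\circ$ of pairs $(\circ,1)$ in $D_1$ is binomial with success probability at least $1/4$, so $\mathbb E(1+N_\circ)^{-1}\le4/n$. Since $\Lambda_1\ge1+N_\circ$,

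$$\mathbb E\Lambda_1^{-1/2}\le2/\sqrt n,\qquad \mathbb ES_1(\pi_1)\le2p/\sqrt n. \tag{4}$$

Let $H$ be the set of grid states whose factors $U_{l,x_l}$ are all nonzero, and put $\chi=|H|/B^q$. Write $\mathbb E_1,\mathbb E_2$ for expectation over the respective prior, the data and the algorithm. By Lemma 2, $\mathbb E_2\chi\le(4s)^q$.

**Lemma 4.** Put $\rho=4sm^2+m^3/B$. The laws of the data under the two priors are within total variation distance

$$\tau=2qB\Big(\frac{25\,n\,m\,\gamma\,p\,\rho^{q-1}}B\Big)^{m+1}.$$

*Proof.* On the grid, action $1$ is logged only in $H$, where its mean reward is $1/(2q)$. The rewards therefore have the same conditional law under both priors, given the states and actions. It suffices to compare the states and actions.

Change the laws of the $qB$ variables one at a time, and consider the step that changes $U_{l,c}$. Condition on all $3n$ states $x^{(i)}$ and on all the other variables. Call sample $i$ *affected* if $x^{(i)}$ is on the grid and $x^{(i)}_l=c$. The unaffected actions are independent of the affected ones, and their law does not change.

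Put $p_i=\gamma\prod_{l'\ne l}U_{l',x^{(i)}_{l'}}$ for affected $i$, and $p_i=0$ otherwise. The set $A$ of affected samples with action $1$ satisfies

$$\Pr(V\subseteq A)=\mathbb E\big[U_{l,c}^{|V|}\big]\prod_{i\in V}p_i.$$

By Lemmas 2 and 3, the conditional distance is at most

$$2(3m^2)^{m+1}\sum_{|V|=m+1}\prod_{i\in V}p_i. \tag{5}$$

We now remove the conditioning. Fix $V$ of size $m+1$. All its members are affected with probability $(p/B)^{m+1}$. Given this event, their other coordinates are independent and uniform.

For a fixed $l'\ne l$, reveal these coordinates and the factors $U_{l',x^{(i)}_{l'}}$ in turn. A coordinate repeats an earlier one with probability at most $m/B$, and its factor is then at most $m^2$. Otherwise its factor is new and has mean $\mathbb EU=\mathbb EU'\le4sm^2$. Each factor thus has conditional mean at most $\rho$. Different values of $l'$ are independent, so

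$$\mathbb E\prod_{i\in V}p_i\le(\gamma p\rho^{q-1}/B)^{m+1}.$$

Use $\binom{3n}{m+1}\le(3en/(m+1))^{m+1}$ and $9e<25$. The expectation of (5) is then at most $\tau/(qB)$. Summing over the $qB$ steps finishes the proof. ∎

**Lemma 5.** Every algorithm satisfies

$$\mathbb E_1\operatorname{Reg}(\pi_1,\hat\pi)+\mathbb E_2\operatorname{Reg}(\pi_0,\hat\pi)\ge\frac p{2q}\big(1-\tau-2\,\mathbb E_2\chi\big).$$

*Proof.* Let $Z\in[0,1]$ be the fraction of the grid on which $\hat\pi$ plays $1$. Both comparators act optimally at $\circ$. Under prior 1 the regret is therefore at least $\frac p{2q}(1-Z)$. Under prior 2, we have $-f(x,1)\ge\frac1{2q}(1-2\cdot\mathbf 1_H(x))$ on the grid, so the regret is at least $\frac p{2q}(Z-2\chi)$. Finally, $\mathbb E_1Z-\mathbb E_2Z\le\tau$ by Lemma 4. ∎

### A.3 Full Proof

We give one construction for each term of $\Delta$ and use the one with the larger $r$.

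**The term $Cd/n$.** Take

$$q=1,\quad m=\lceil\log_2(4n)\rceil,\quad s=\frac1{32},\quad\gamma=\frac{32}C,\quad B=\min\{d-1,n\},$$

$$r=p=\min\Big\{\frac12,\frac{BC}{1600\,nm}\Big\}.$$

Let $\mathcal E_1,\mathcal E_2$ be the supports of the two priors. The condition $\gamma\le1/(2m^2)$ is exactly $C\ge C_0$. Under prior 1, $\mu(1\mid x)\ge\gamma s=1/C$, so $C^{\pi_1}\le C$. Together with Section A.2, this gives properties 1 and 2.

Moreover, $\tau\le2B\cdot2^{-(m+1)}\le1/4$ and $\mathbb E_2\chi\le1/8$. Lemma 5 now gives property 3. Finally, $r\gtrsim\min\{1,Cd/n\}/\log n$.

**The term $\sqrt{C/n}$.** This is a random-design form of the two-point argument in [LTND22]. Let $r=\frac15\min\{1,\sqrt{C/n}\}$. Take $B=q=1$ and $p=1/2$. At the single grid state $x$, change the first feature to $\phi_1(x,1)=2r$ and set $\mu(1\mid x)=1/C$.

Each family has one instance, with $f(x,1)=r$ in $\mathcal E_1$ and $f(x,1)=-r$ in $\mathcal E_2$. These are realized by the parameters $1/2$ and $(1/2,-2r)$. The first bound in (4) gives $\mathbb ES_1(\pi_1)\le2r/\sqrt n$, so properties 1 and 2 hold.

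The KL divergence between the two data laws is $3nr^2/C\le3/25$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two expected regrets therefore sum to at least $\frac r2\cdot\frac34\ge\frac r4$. ∎

## B Proofs of Theorem 3 and Proposition 1

### B.1 Proof of Theorem 3

Constants in this proof may depend on $q$. Use Section A.2 with

$$m=2q,\quad p=\tfrac12,\quad s=n^{-1/(2q)},\quad\gamma=\frac1{2m^{2q}},\quad B=\lceil n^{1/2+1/q}\rceil.$$

Then $\rho=O(s)$ and $ns^{q-1}/B\le n^{-1/(2q)}$. Hence

$$\tau=O\big(n^{1/2+1/q-(2q+1)/(2q)}\big)=o(1),\qquad \mathbb E_2\chi\le4^q/\sqrt n.$$

Under prior 1, the optimal policy is $\pi_1$. Its concentrability is at most $\lceil1/(\gamma s^q)\rceil=O(\sqrt n)$. By (4), the required bound holds with $k=1$.

Under prior 2, the optimal policy plays $1$ exactly on $H$. Every factor is at least $1$ there, so $C^{\pi_*}\le1/\gamma=O(1)$. Since $\Lambda_2\succeq\mathbb I$, we also have $S_2(\pi_*)\le\sqrt{d_2(q+1)}\,\chi$.

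Discard the instances of prior 2 with $\chi>100q\,4^q/\sqrt n$. On the remaining ones, both $S_2(\pi_*)$ and $\sqrt{C^{\pi_*}d_2/n}$ are $O(\sqrt{d_2/n})=O(n^{-1/4+1/(2q)})$. By Markov's inequality, the discarded instances have prior mass at most $1/(100q)$. They contribute at most $1/(50q)$ to the expected regret.

Regret against $\pi_*$ is nonnegative and is at least the regret against $\pi_0$. By Lemma 5, the total contribution of the retained instances under the two priors is at least

$$\frac{1-o(1)}{4q}-\frac1{50q}\ge\frac1{5q}.$$

One of these instances therefore has expected regret at least $1/(10q)$. ∎

For Remark 1, prior 1 has a single reward function. It is one of the at most $2^{qB}$ functions indexed by the zero patterns of $(U_{l,c})$.

### B.2 Proof of Proposition 1

Use the states, the map $\phi_1$ and the comparators of Section A.2, with $q=1$, $p=1/2$ and $B=5n^2$. Keep $\mu$ and $f$ unchanged at $\circ$. Replace $\phi_2$ by the one-dimensional feature $\phi_2(x,a)=-a$.

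In the first instance, $f=\phi_1/2$ and $\mu(1\mid x)=1/C$ on the grid. In the second, each grid state joins a set $H$ independently with probability $2/C$, and

$$\mu(1\mid x)=\tfrac12\mathbf 1_H(x),\qquad f(x,1)=\mathbf 1_H(x)-\tfrac12.$$

Given any sequence of states with no repeated grid state, the two data laws coincide. A repeat has probability at most $\binom{3n}2/(4B)\le1/4$. The proof of Lemma 5 then shows that the two expected regrets sum to at least $\frac14(\frac34-\frac4C)\ge\frac18$.

In the first instance, $\bar\epsilon_1=0$, $C^{\pi_1}\le C$ and $\mathbb ES_1(\pi_1)\le1/\sqrt n$. In the second, $S_2(\pi_0)=0$ and $C^{\pi_0}\le2$.

It remains to bound $\bar\epsilon_2$. Let $N_H$ count the samples of $D_1$ with state in $H$ and action $1$. A least-squares parameter for $\phi_2$ is $\frac12-\frac{N_H}{N_\circ+N_H}$, with the convention $0/0=0$. Given $H$, the fraction has mean at most $\chi=|H|/B$. Therefore

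$$\mathbb E\bar\epsilon_2\le\mathbb E\Big[\frac\chi2+\frac{N_H}{N_\circ+N_H}\Big]\le\frac3C.$$

Adding the two oracle inequalities gives $\frac18\le\kappa\big(n^{-1/2}+3/C+2R(C,2)\big)$. ∎

## C Proof of Theorem 4

We condition on $D_1$ throughout. Define the value of a plan by $J(b)=Q_bf-\nu(b)\in[-1,1]$, so that an abstention counts as reward $-1$.

### C.1 Concentration

Let $\pi^T(x)=\pi(x)$ if $\mu(\pi(x)\mid x)\ge1/T$, and $\pi^T(x)=\bot$ otherwise.

**Lemma 6.** Fix $\pi$ and $1\le T\le n/L$. Put $b_i=\pi^T(\tilde x_i)$ and $w_i=\mathbf 1\{a_i=\pi^T(x_i)\}/\mu(a_i\mid x_i)$. Then $(b,w)$ is $T$-balanced with probability at least $1-2e^{-L}$.

*Proof.* We have $w_i\in[0,T]$ and $\mathbb Ew_i\le1$. Since $e^t\le1+2t$ on $[0,1]$, we get $\mathbb Ee^{w_i/T}\le e^{2/T}$. Hence $\Pr(P_w1>3)\le e^{-n/T}\le e^{-L}$.

Fix $g\in\mathcal G_j$ and $g'\in\mathcal G_{j'}$. Let $h=g-g'$ and $\sigma^2=\mathbb E_Xh(X,\pi^T(X))^2$. The variables

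$$\xi_i=h(\tilde x_i,b_i)-w_i\,(h+h^2)(x_i,a_i)$$

are independent. Because $|h|\le2$, they satisfy

$$\mathbb E\xi_i=-\sigma^2,\qquad\xi_i\le2+T/4,\qquad\mathbb E\xi_i^2\le2\sigma^2+18T\sigma^2\le20T\sigma^2.$$

The inequality $e^t\le1+t+t^2$ for $t\le1$ gives $\mathbb Ee^{\xi_i/(20T)}\le1$. Thus

$$\Pr\Big(\sum_i\xi_i>20T(K_j+K_{j'})\Big)\le e^{-K_j-K_{j'}}.$$

A union bound over ordered pairs covers both signs in (3). Its total failure probability is $M^2e^{-2L}\le e^{-L}$. ∎

**Lemma 7.** Fix $k$ and $T$. With probability at least $1-(2M+2)e^{-L}$,

$$|\hat J_{k,T}-J(b^{k,T})|\le10\alpha_j+\operatorname{err}_j(T)\qquad\text{for all }j\in[M].$$

*Proof.* Condition on all $\tilde x_i$ and all $(x_i,a_i)$. This fixes the pair $(b,w)$ of step 1(a), while the $\eta_i$ remain independent and sub-Gaussian. Write $t_j=TK_j/n$.

For $g\in\mathcal G_j$, the sum $\sum_iw_i\eta_i(g-f)(x_i,a_i)$ has variance proxy at most $Tn\,P_w(g-f)^2$. Apply Chernoff's bound with parameter $1/(2T)$, and take a union bound. With probability at least $1-2Me^{-L}$,

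$$2\,|P_w[\eta(g-f)]|\le\tfrac12P_w(g-f)^2+4t_j\qquad\text{for all }j\text{ and }g\in\mathcal G_j. \tag{6}$$

Also $\sum_iw_i^2\le3Tn$, so $|P_w\eta|\le\sqrt{6TL/n}$ with probability at least $1-2e^{-L}$. Assume both events hold.

Let $g_j$ attain $\alpha_j$. Put $e_j=P_w(g_j-f)^2\le3\alpha_j^2$ and $\hat e=P_w(\hat g-f)^2$. Expanding the squares in step 1(b) and using (6) gives

$$\tfrac12\hat e+5t_{\hat\jmath}\le\tfrac32e_j+13t_j.$$

Combining this with the balance condition (3),

$$|(Q_b-P_w)(\hat g-g_j)|\le2\hat e+2e_j+20t_{\hat\jmath}+20t_j\le8e_j+72t_j.$$

Before clipping, the error of the estimate equals

$$P_w\eta+(Q_b-P_w)(\hat g-g_j)+(Q_b-P_w)(g_j-f).$$

Its absolute value is at most $\sqrt{6TL/n}+72t_j+24\alpha_j^2+4\alpha_j$. Clipping cannot increase the error, and it makes the error at most $2$. The claim follows because $\min\{2,24\alpha^2+4\alpha\}\le10\alpha$ for all $\alpha\ge0$. ∎

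### C.2 Full Proof

Fix $\pi,k,j,T$. If $T>n/L$, then $u(T)+v_j\ge\operatorname{err}_j(T)=2$ and the claim is trivial. Otherwise, apply Lemma 6 to $(\pi,T)$ and Lemma 7 to all $Mn$ candidates. The total failure probability is at most $6M^2ne^{-L}=1/n$. Suppose that none of these failures occurs.

**Selection.** Let $(\hat k,\hat T)$ be the pair chosen in step 2. Since $\operatorname{err}_j\le u+v_j$ at every level,

$$\begin{aligned}J(\hat b)&\ge\hat J_{\hat k,\hat T}-u(\hat T)-v_j-10\alpha_j\\&\ge\hat J_{k,T}-u(T)-v_j-10\alpha_j\\&\ge J(b^{k,T})-2u(T)-2v_j-20\alpha_j.\end{aligned}$$

**The candidate.** By Lemma 6, the plan of $\pi^T$ is feasible in step 1(a). Its score is therefore at most that of $b^{k,T}$. Since $\ell_k\le1$, this gives $J(b^{k,T})\ge Z$, where

$$Z=\frac1n\sum_i\Big[\ell_k(\tilde x_i,\pi(\tilde x_i))-2\cdot\mathbf 1\{\pi^T(\tilde x_i)=\bot\}-\max_a(\ell_k-f)_+(\tilde x_i,a)\Big].$$

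On the failure event we still have $J(\hat b)\ge-1\ge Z-2$. Taking expectations,

$$\begin{aligned}\mathbb EJ(\hat b)\ge{}&\mathbb E_Xf(X,\pi(X))-W_k(\pi)-2P_X(\pi^T(X)=\bot)\\&-2u(T)-2v_j-20\alpha_j-\frac2n.\end{aligned}$$

**The returned policy.** Let $X$ be a fresh state. After $\tilde x_\iota$ is replaced by $X$, the $n$ states are still independent draws from $P_X$. They are also independent of $(D_2,\iota)$. Averaging over $\iota$ and using $f\ge-1$ at abstentions gives $\mathbb Ef(X,\hat\pi(X))\ge\mathbb EJ(\hat b)$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Lemma 1

We use the following inequality of [HKZ12]. Suppose $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\|v\|^2/2}$ for all $v$. Let $A$ be a matrix, $\Sigma=A^\top A$ and $t>0$. Then, with probability at least $1-e^{-t}$,

$$\|A\eta\|^2\le\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}(\Sigma^2)}+2t\|\Sigma\|.$$

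Condition on the states and actions of $D_1$, and let $\Phi$ be the design matrix of class $k$. Take $A=\Lambda_k^{-1/2}\Phi^\top$. Then $\Sigma$ has rank at most $d_k$ and norm at most $1$. With probability at least $1-Me^{-L}\ge1-1/n$, every class therefore satisfies $\|A\eta\|\le\sqrt{d_k}+\sqrt{2L}$.

For $\theta\in\Theta_k$, the normal equations give $\hat\theta_k-\theta=\Lambda_k^{-1}(\Phi^\top\eta-\theta)$. Hence

$$\|\hat\theta_k-\theta\|_{\Lambda_k}\le2\sqrt{d_k}+\sqrt{2L}\le4\sqrt{d_kL}.$$

Apply Cauchy–Schwarz, and note that clipping moves the score toward $f$. Pointwise,

$$(\ell_k-f)_+\le|f-\langle\phi_k,\theta\rangle|,\qquad(f-\ell_k)_+\le|f-\langle\phi_k,\theta\rangle|+8\sqrt{d_kL}\,\|\phi_k\|_{\Lambda_k^{-1}}.$$

Substitute these into $W_k(\pi)$ and take the infimum over $\theta$. ∎

### D.2 Proof of Theorem 5

The set $\{g\in\mathcal F_k:\|g\|_\infty\le2\}$ is a ball in a normed space of dimension at most $d_k$. It has a $1/n$-net with at most $(1+4n)^{d_k}$ elements. Let $\mathcal G_k$ be this net with its elements clipped. Then $K_k\le2d_kL$, and $\alpha_k\le\epsilon_k+1/n$ whenever $\epsilon_k<1$.

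By the definition of $\Gamma$ and the monotonicity of $\Delta$,

$$\operatorname{err}_k(T)\le144L\,\Delta(T,d_k)\le144L\,\Gamma\big(R(T,2)+R(C_0,d_k)\big).$$

Hence $v_k\le144L\,\Gamma R(C_0,d_k)$. We claim that, on the event of Lemma 1, every $k$ satisfies

$$\mathbb E[\operatorname{Reg}(\pi,\hat\pi)\mid D_1]\le22\epsilon_k+8\sqrt L\,S_k(\pi)+576L\,\Gamma R(C^\pi,d_k)+\frac{22}n.$$

If $\epsilon_k<1$ and $C^\pi\le n$, this follows from Theorem 4 with $j=k$ and $T=C^\pi$. If $\epsilon_k\ge1$, it holds because regret is at most $2$. If $C^\pi>n$, it holds for the same reason, since $2\Gamma R(C^\pi,d_k)\ge\Delta(n,d_k)=1$.

Now minimize over $k$ and average over $D_1$. The failure event of Lemma 1 adds at most $2/n$. ∎

### D.3 Proofs of Theorem 1 and Corollary 1

For the upper bound we may assume $\Gamma<\infty$. It then follows from Theorem 5, because $1/n\le\Delta(C_0,2)\le2\Gamma R(C_0,2)$.

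For the lower bound, suppose that (2) holds. Fix $C\ge C_0$ and $d\ge2$, and apply (2) to both families of Theorem 2. This gives

$$\frac r4\le\kappa\Big(\frac{2r}{\sqrt n}+R(C,2)+R(C_0,d)\Big).$$

If $\kappa<\sqrt n/16$, it follows that

$$\kappa\,\big(R(C,2)+R(C_0,d)\big)\ge r/8\gtrsim\Delta(C,d)/\log n.$$

Since $C$ and $d$ were arbitrary, $\kappa\gtrsim\Gamma(R)/\log n$. This proves Theorem 1.

For the corollary, note that

$$R(C,2)+R(C_0,d)\ge\frac{\max\{C^{\beta_1},d^{\beta_2}\}}{\sqrt n}\ge\frac{(Cd)^\beta}{\sqrt n},\qquad \Delta(C,d)\le2\min\Big\{1,\sqrt{\frac{Cd}n}\Big\}.$$

Thus $\Gamma(R)\le2n^{(1/2-\beta)_+}$. Conversely, take $C=\max\{C_0,\lceil n^{\beta/\beta_1}\rceil\}$ and $d=\max\{2,\lceil n^{\beta/\beta_2}\rceil\}$. Then $Cd\ge n$, so $\Delta(C,d)=1$. The denominator in $\Gamma$ is at most $n^{\beta-1/2}$ times a polylogarithmic factor. Theorem 1 completes the proof. ∎

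### D.4 Proof of Proposition 2

The claim is trivial if $C^\pi>n/L$. For each $k$ and each integer $1\le T\le n/L$, let $\pi_{k,T}(x)$ maximize $\ell_k(x,a)$ over the actions with $\mu(a\mid x)\ge1/T$. It abstains if there are none. Let $J_{k,T}$ be its expected reward, counting an abstention as $-1$. Estimate this by

$$P_w(y+1)-1,\qquad w_i=\mathbf 1\{a_i=\pi_{k,T}(x_i)\}/\mu(a_i\mid x_i).$$

Given $D_1$, the variables $w_i(f(x_i,a_i)+1)$ lie in $[0,2T]$. They have mean $J_{k,T}+1$ and second moment at most $4T$. By Bernstein's inequality, their average deviates from its mean by at most $\sqrt{8TL/n}+4TL/(3n)$, except with probability $2e^{-L}$.

As in Lemmas 6 and 7, $P_w1\le3$ and $|P_w\eta|\le\sqrt{6TL/n}$, except with probability $3e^{-L}$. With probability at least $1-1/n$, every estimate is therefore accurate to within $7\sqrt{TL/n}$.

Return the candidate that maximizes its estimate minus $7\sqrt{TL/n}$, with abstentions replaced by a fixed action. For every $k$, its value is at least $J_{k,C^\pi}-14\sqrt{C^\pi L/n}$. At level $C^\pi$, the action $\pi(X)$ is almost surely available, so

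$$J_{k,C^\pi}\ge\mathbb E_Xf(X,\pi(X))-W_k(\pi).$$

Lemma 1 bounds $W_k(\pi)$, and the two failure events together add at most $4/n$ to the expected regret. ∎
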